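\documentclass[12pt]{article}

\title{The number of steps in the fixed point iteration for expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\pend}{\hfill $\square$ \smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Occ}{\mathcal{L}}

\begin{document}

\maketitle

\begin{abstract}
The two-sided fixed point iteration for expectiles is known to converge for every integrable random variable and to stop after at most $N$ steps on $N$ data points. We determine its worst-case error after any number of steps exactly. We then show that for $N$ independent observations from an arbitrary distribution, the exact sample expectile is reached after at most $(1/2+o(1))\log N/\log\log N$ steps in expectation. The bound is uniform over distributions and starting points, and in a more precise form it is attained up to an additive term of order $\log\log N$.
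\end{abstract}

\section{Introduction}

The $\alpha$-expectile of Newey and Powell \cite{NP} minimizes an asymmetrically weighted squared loss. It serves as a location parameter in statistics and gives rise to coherent and elicitable risk measures \cite{BKMR, Ziegel}. A standard way to compute it is to replace the current guess, again and again, by a mean which weights the values on the two sides of the guess differently. This is the two-sided fixed point iteration.

Daouia, Stupfler and Usseglio-Carleve \cite{DSU} treat this recursion as a Newton method and prove quadratic convergence for distributions with a continuous density. Ha, Hamel and Kostner \cite[Theorem 2.7]{HHK} prove convergence, without a rate, for every integrable random variable and every starting point. They also show that $N$ steps suffice for $N$ data points, and they observe much faster termination on a normal sample.

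Let $0<\alpha<1/2$ and $\kappa=(1-\alpha)/\alpha$. This note sharpens the results of \cite{HHK} by providing

-- the best possible error bound after $n$ steps for each $n$ and $\alpha$, which behaves like $\sqrt{\kappa}\,((\log\kappa)/n)^n$ for large $n$ (Theorem \ref{ThmRate}),

-- the largest expected number of steps for an i.i.d.\ sample of size $N$, taken over all distributions on $\R$: it is $\nu_N+\Theta(\log\log N)$, where $\nu_N\sim\log N/(2\log\log N)$ solves an explicit equation (Theorem \ref{ThmMain}),

-- a bound of order $\log\log N$ for samples from an integrable distribution with a bounded density (Corollary \ref{CorDensity}).

The second item is the main result. We know of no earlier bound of smaller order than $N$ which covers samples from all distributions, and for deterministic data $N$ cannot be improved (Example \ref{ExWorst}). The first item has close predecessors. Its starting point is Radzik's inequality for the Newton--Dinkelbach method \cite{Radzik} (see also \cite{DKNV}), from which a rate of the form $(C/n)^n$ follows directly. The recent preprint \cite{Minimax} studies root finding for monotone concave functions from the minimax point of view and proves uniform superlinear convergence by summing error ratios. What Theorem \ref{ThmRate} contributes is therefore the exact constant for each $n$, not the superlinear order. For the related Newton iteration which projects onto a simplex, worst-case data are discussed in \cite{CMS} and uniformly distributed data in \cite{DaiChen}.

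\section{Speed of the two-sided iteration}

\subsection{Exact error bounds}

Throughout, $0<\alpha<1/2$ is fixed. For $\alpha>1/2$ one can run the iteration for $-X$ and $1-\alpha$, since $e_\alpha(X)=-e_{1-\alpha}(-X)$. Logarithms are natural, and arithmetic is exact.

Let $X$ be an integrable random variable with cdf $F$. Put $\ell(u)=(1-\alpha)u_+-\alpha u_-$ and
\[
g(x)=\E\,\ell(x-X), \qquad \gamma(x)=\alpha+(1-2\alpha)F(x).
\]
The function $g$ is convex with right derivative $\gamma\in[\alpha,1-\alpha]$, and its only zero is the expectile $e=e_\alpha(X)$. The two-sided iteration is $x_{i+1}=\psi(x_i)$ with
\begin{equation}
\label{EqPsi}
\psi(x)=\frac{\alpha\E X\One_{X>x}+(1-\alpha)\E X\One_{X\le x}}{\gamma(x)}=x-\frac{g(x)}{\gamma(x)}.
\end{equation}
The two inequalities in part (a) below are essentially Corollary 2.4 and Theorem 2.5 of \cite{HHK}.

\begin{proposition}
\label{PropBasic}
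(a) One has $\psi(x)\ge e$ for all $x$ and $\psi(x)<x$ for $x>e$. The function $\psi$ is nondecreasing on $[e,\infty)$.

(b) For $x\ge e$,
\[
\psi(x)-e=\frac{1-2\alpha}{\gamma(x)}\,\E(X-e)\One_{e<X\le x}\le\kappa\,\Prob(e<X\le x)\,(x-e).
\]

(c) For $x\ge e$,
\[
\psi(\psi(x))-e\le\kappa^2\int_{\psi(x)}^x F(t)(1-F(t))\,dt .
\]
\end{proposition}

{\sc Proof.} (a) Convexity gives $g(\psi(x))\ge g(x)+\gamma(x)(\psi(x)-x)=0$, and $g(x)>0$ for $x>e$. If $e\le x\le x'$, then
\[
\gamma(x')\psi(x')=\gamma(x)\psi(x)+(1-2\alpha)\E X\One_{x<X\le x'}\ge\gamma(x')\psi(x)
\]
because $x\ge\psi(x)$.

(b) One has $\gamma(x)(\psi(x)-e)=\alpha\E(X-e)+(1-2\alpha)\E(X-e)\One_{X\le x}$. Subtract the same identity at $x=e$, where both sides vanish.

(c) Let $y=\psi(x)$, so that $g(x)=\gamma(x)(x-y)$. Then
\[
\alpha(y-e)\le g(y)=\int_y^x(\gamma(x)-\gamma(t))\,dt\le(1-\alpha)\int_y^x(1-F(t))\,dt.
\]
Moreover, $\psi(y)-e\le\kappa F(y)(y-e)$ by (b), and $F(y)\le F(t)$ for $t\ge y$. \pend

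Define polynomials by $P_{-1}=0$, $P_0=1$ and $P_{j+1}(c)=P_j(c)-cP_{j-1}(c)$. In terms of the Chebyshev polynomials of the second kind, $P_j(c)=c^{j/2}U_j(1/(2\sqrt c))$. For $n\ge1$, let $c_n$ be the smallest positive solution of $P_{n+1}(c)=1/\kappa$, and set
\[
\rho_n=\frac{c_n^{\,n}}{P_n(c_n)^2}.
\]

\begin{theorem}
\label{ThmRate}
For every integrable $X$ and every $n\ge1$ one has $0<\rho_n<1$ and
\[
0\le x_n-e\le
\begin{cases}
\rho_n\,(x_0-e) & \text{for } x_0\ge e,\\[.1cm]
\dfrac{\rho_n}{1-\rho_n}\,(e-x_0) & \text{for } x_0<e.
\end{cases}
\]
Neither constant can be lowered, even if $X$ is required to take finitely many values. Moreover,
\begin{equation}
\label{EqRho}
\rho_n\le(\kappa^{1/n}-1)^n \qquad\text{and}\qquad \rho_n\sim\sqrt\kappa\Big(\frac{\log\kappa}{n}\Big)^n \quad (n\to\infty).
\end{equation}
\end{theorem}

{\sc Proof.} For positive $t_0,\dots,t_{n-1}$ let $\Phi(t_0,\dots,t_{n-1})=\sum_{j=0}^{n-1}(t_jt_{j+1}\cdots t_{n-1})^{-1}$. First, we show
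\begin{equation}
\label{EqProgram}
\min\Big\{\Phi(t_0,\dots,t_{n-1}) \;\Big|\; \prod_{j=0}^{n-1}(1+t_j)\le\kappa\Big\}=\frac1{\rho_n}-1.
\end{equation}
Let $c^*$ be the smallest positive zero of $P_2\cdots P_{n+1}$; it exists as $P_2(1)=0$. On $(0,c^*)$ the recursion gives $1=P_1>P_2>\dots>P_{n+1}>0$. Hence $P_{n+1}(c^*)=0$, and since $P_{n+1}(0)=1$, the number $c=c_n$ exists and lies in $(0,c^*)$. Evaluate all polynomials at $c$. By induction, $P_j^2-P_{j-1}P_{j+1}=c^j$, so the numbers $d_j=c^j/(P_jP_{j+1})$ satisfy $d_0+\dots+d_j=P_j/P_{j+1}$ for $0 \le j\le n$. At the point $t_j=d_{j+1}/d_j=cP_j/P_{j+2}$ one has $1+t_j=P_{j+1}/P_{j+2}$. Thus $\prod(1+t_j)=\kappa$ and $1+\Phi=(d_0+\dots+d_n)/d_n=1/\rho_n$. At the same point,
\[
-\frac{\partial\Phi}{\partial\log t_j}=\frac{d_0+\dots+d_j}{d_n}=\frac1{cd_n}\cdot\frac{t_j}{1+t_j}=\frac1{cd_n}\cdot\frac{\partial\log(1+t_j)}{\partial\log t_j}.
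\]
Both $\Phi$ and $\sum\log(1+t_j)$ are convex in the variables $\log t_j$, so this Lagrange condition proves \eqref{EqProgram}.

Secondly, we prove the error bounds, assuming as we may that $x_n>e$. Let $x_0>e$. Now put $d_j=x_j-x_{j+1}$ and $s_j=\gamma(x_j)$ for $j<n$, as well as $d_n=x_n-e$, $s_n=\gamma(e)$ and $t_j=d_{j+1}/d_j$. Convexity yields Radzik's inequality \cite{Radzik} in the form
\[
s_jd_j=g(x_j)\ge g(x_{j+1})+s_{j+1}d_j\ge s_{j+1}(d_{j+1}+d_j), \qquad j<n.
\]
Therefore $\prod(1+t_j)\le\gamma(x_0)/\gamma(e)\le\kappa$. Since $(x_0-e)/(x_n-e)=1+\Phi(t_0,\dots,t_{n-1})$, the first bound follows from \eqref{EqProgram}.

If $x_0<e$, put $t_*=(x_1-e)/(e-x_0)$. From $\gamma(x_0)(x_1-x_0)=-g(x_0)\le\gamma(e)(e-x_0)$ one gets $1+t_*\le\gamma(e)/\gamma(x_0)$. The previous argument gives $\prod_{j=1}^{n-1}(1+t_j)\le\gamma(x_1)/\gamma(e)$. As $(e-x_0)/(x_n-e)=\Phi(t_1,\dots,t_{n-1},t_*)$, the second bound follows from \eqref{EqProgram} as well.

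Thirdly, we prove sharpness. On any given compact interval, a convex piecewise linear function $G$ with finitely many kinks and slopes in $(\alpha,1-\alpha)$ coincides with the function $g$ of a finitely supported distribution. Indeed, put at each kink the jump of the slope, divided by $1-2\alpha$, as a mass. Split the remaining mass between two atoms, one on either side of the interval and the kinks, so that the slopes of $g$ and $G$ agree on the interval. Both atoms have positive mass, so moving one of them outwards makes the constant $g-G$ zero.

Given $t_j$ with $\prod(1+t_j)<\kappa$, choose $d_j>0$ with $d_{j+1}=t_jd_j$ and slopes $s_j\in(\alpha,1-\alpha)$ with $s_j=(1+t_j)s_{j+1}$. Put $x_j=d_j+\dots+d_n$. Let $G(0)=0$, and let the slope of $G$ change only at the points $x_j$, $j<n$, namely from $s_{j+1}$ to $s_j$. Downward induction gives $G(x_j)=s_jd_j$. By \eqref{EqPsi}, $x_0,\dots,x_n$ are successive iterates with $e=0$ and $x_0/x_n=1+\Phi(t_0,\dots,t_{n-1})$.

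For the second bound, start from $(t_1,\dots,t_{n-1},t_*)$ satisfying the same strict constraint. Construct $G$ for $x_1,\dots,x_n$ with $s_n/(1+t_*)>\alpha$, and lower its slope to $s_n/(1+t_*)$ on the left of $-x_1/t_*$. Every $x_0<-x_1/t_*$ is then mapped to $x_1$, and $-x_0/x_n\to\Phi(t_1,\dots,t_{n-1},t_*)$ as $x_0\uparrow-x_1/t_*$. In both cases, let the parameters tend to the minimizer in \eqref{EqProgram}.

Finally, let $t=\kappa^{1/n}-1$. Jensen's inequality for $y\mapsto\log(1+\exp y)$ shows that $\prod t_j\le t^n$ under the constraint in \eqref{EqProgram}, and $(t,\dots,t)$ is feasible. Hence $t^{-n}\le1/\rho_n-1\le t^{-1}+\dots+t^{-n}$. This gives \eqref{EqRho} because $t\to0$ and $t^n=\sqrt\kappa\,\big(2\sinh\frac{\log\kappa}{2n}\big)^n$. \pend

\begin{example}
One finds $\rho_1=(1-2\alpha)/(1-\alpha)$, which is the contraction constant of the one-sided iteration in \cite[Theorem 2.1]{HHK}, and $\rho_2=(1-2\alpha)^2$. For $\alpha=0.01$ one has $\rho_1^{20}>0.8$, whereas $\rho_{20}<2\cdot10^{-12}$ by \eqref{EqRho}.
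\end{example}

\subsection{The number of steps for sample expectiles}

For data $Z_1,\dots,Z_N$, ties being allowed, let $\hat F$, $\hat g$, $\hat\gamma$, $\hat\psi$ and $\hat e$ denote the above objects for the empirical distribution. Let $T_N$ be the smallest $i\ge1$ such that the iteration $x_{i+1}=\hat\psi(x_i)$ has $x_i=\hat e$ for \emph{every} starting point. It suffices to test the data points as starting points, since they produce all values of $\hat\psi$. There are at most $N$ such values, so Proposition \ref{PropBasic} (a) gives the bound $T_N\le N$ of \cite{HHK}. It is attained for all $\alpha$ and $N\ge2$.

\begin{example}
\label{ExWorst}
Let $q=(1-2\alpha)/N$, $Z_j=q^{j-1}$ for $j<N$ and $Z_N=-(Z_1+\dots+Z_{N-1})/\kappa$. Then $\hat e=0$, and $\hat\psi(Z_j)\ge qZ_j$ for $j<N$ by Proposition \ref{PropBasic} (b). Starting with $x_0=1$, monotonicity gives $x_{N-1}\ge q^{N-1}>0$. Thus $T_N=N$.
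\end{example}

These data accumulate at the sample expectile on many different scales. It turns out that a random sample from any distribution is unlikely to do so. Put $f(t)=t\log(t/\log\kappa)$ and define $\nu_N>\log\kappa$ by
\begin{equation}
\label{EqNu}
f(\nu_N)=\frac12\log N, \qquad\text{so that}\qquad \nu_N\sim\frac{\log N}{2\log\log N}.
\end{equation}

\begin{theorem}
\label{ThmMain}
There are $C$ and $N_0$, depending only on $\alpha$, such that the following holds for all $N\ge N_0$.

(a) If $Z_1,\dots,Z_N$ are i.i.d.\ with an arbitrary distribution on $\R$, then
\[
\E(T_N-\nu_N)_+\le C\log\log N.
\]

(b) There is a compactly supported distribution, depending on $N$, for which the iteration started at the sample mean needs at least $\nu_N+\log\log N$ steps with probability at least $1-1/N$.

Consequently, the supremum of $\E T_N$ over all distributions is $\nu_N+\Theta(\log\log N)$.
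\end{theorem}

No moment condition is needed in (a). The term $\nu_N$ is the time which Theorem \ref{ThmRate} allows for reaching the scale of the sampling error of $\hat e$. The main task is to show that all other scales together cost only $O(\log\log N)$ steps.

From now on, $C$ denotes positive constants which depend only on $\alpha$, and $N$ is large in terms of $\alpha$. Two published results are used. The first is the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}: for an i.i.d.\ sample with any cdf $F$ and $\tau>0$,
\begin{equation}
\label{EqDKW}
\Prob\big(\sup|\hat F-F|>\tau\big)\le2\exp(-2N\tau^2).
\end{equation}
The second is Esseen's concentration inequality (\cite{Esseen}; see also \cite[Chapter III]{Petrov}): there is an absolute constant $A$ such that for i.i.d.\ real random variables $V_1,V_2,\dots$ and every closed interval $I$ of length $\lambda>0$,
\begin{equation}
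\label{EqEsseen}
\Prob(V_1+\dots+V_m\in I)\le A\big(m\,\E\min\{1,(V_1-V_2)^2/\lambda^2\}\big)^{-1/2}.
\end{equation}

We also record how $\hat e$ depends on the data. The slopes of $\ell$ lie in $[\alpha,1]$, so $\alpha|y-\hat e|\le|\hat g(y)|\le|y-\hat e|$ for all $y$. Taking for $y$ the expectile $\hat e'$ of other data $Z'_1,\dots,Z_N'$, one obtains
\begin{align}
\label{EqUpperMove}
|\hat e-\hat e'|&\le\frac1{\alpha N}\sum_{j=1}^N|Z_j-Z_j'|,\\
\label{EqLowerMove}
|\hat e-\hat e'|&\ge\frac{\alpha}{N}|Z_1-Z_1'| \quad\text{if } Z_j=Z_j' \text{ for all } j\ge2.
\end{align}

The first preliminary result says that if some i.i.d.\ data points are spread out, then with comparable probability few of them are close to $\hat e$.

\begin{proposition}
\label{PropSpread}
Let $2\le m\le N$, let $Z_1,\dots,Z_m$ be i.i.d., and let $Z_{m+1},\dots,Z_N$ be deterministic. For $r,\lambda>0$ put
\[
K(r)=\#\{j\le m \mid |Z_j-\hat e|\le r\}, \qquad D(\lambda)=\E\min\{1,(Z_1-Z_2)^2/\lambda^2\}.
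\]

(a) One has $\E K(r)\le C\sqrt{m/D(Nr)}$.

(b) There is $m_0\ge16$, depending only on $\alpha$, such that for $m\ge m_0$ and $\lambda\ge12N^2r/\alpha$,
\[
\Prob\Big(\max_{j\le m}Z_j-\min_{j\le m}Z_j>\lambda\Big)\le32\,\Prob\big(K(r)\le m^{3/4}\big).
\]
\end{proposition}

{\sc Proof.} (a) Condition on $Z_m=y$. The event $|y-\hat e|\le r$ implies $|N\hat g(y)|\le Nr$, which confines $\sum_{j<m}\ell(y-Z_j)$ to a fixed interval of length $2Nr$. By \eqref{EqEsseen} and $|\ell(u)-\ell(u')|\ge\alpha|u-u'|$, its probability is at most $(2A/\alpha)((m-1)D(Nr))^{-1/2}$. Multiply by $m$.

(b) Let $\Gamma=\{K(r)\le m^{3/4}\}$. If $D(Nr)\ge m^{-1/3}$, then $\E K(r)\le Cm^{2/3}$ by (a). Markov's inequality gives $\Prob(\Gamma)\ge1/2$ for large $m_0$, which suffices.

Otherwise $\Prob(|Z_1-Z_2|>Nr)<m^{-1/3}$, so there is $y\in\R$ with $\Prob(|Z_1-y|>Nr)<m^{-1/3}$. Call a number \emph{near} if its distance from $y$ is at most $Nr$, and \emph{far} if this distance exceeds $\lambda/2$. Let $p$ be the probability that $Z_1$ is far. The left hand side of the claim is at most $\min\{1,mp\}$, so assume $p>0$.

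Form two data sets by drawing $Z_1$ once conditioned to be near and once conditioned to be far, with the same $Z_2,\dots,Z_N$. By \eqref{EqLowerMove}, their expectiles differ by at least $\alpha(\lambda/2-Nr)/N>4Nr$. One of the two expectiles is therefore more than $2Nr$ away from $y$, and for that data set no near point is counted in $K(r)$. With probability at least $1/2$, at most $2m^{2/3}$ of $Z_2,\dots,Z_m$ fail to be near. Since $2m^{2/3}+1\le m^{3/4}$ for large $m_0$, it follows that
\[
\Prob(\Gamma\mid Z_1\text{ near})+\Prob(\Gamma\mid Z_1\text{ far})\ge1/2.
\]
If the first term is at least $1/4$, then $\Prob(\Gamma)\ge1/8$. If the second one is, let $S$ be the number of far points among $Z_1,\dots,Z_m$. By symmetry $\E S\One_\Gamma\ge mp/4$, while $\E S^2\le mp(1+mp)$. The Cauchy--Schwarz inequality gives
\[
\Prob(\Gamma)\ge\frac{mp}{16(1+mp)}\ge\frac{\min\{1,mp\}}{32}.
\]
The claim follows in both cases. \pend

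Next, we count scales. Put $w_k=N^{-k}$ for $k\in\Z$, and say that $\delta>0$ has \emph{level} $k$ if $w_{k+1}<\delta\le w_k$. Let
\[
M(r)=\#\{j\le N\mid|Z_j-\hat e|\le r\}, \qquad M_k=M(w_k),
\]
and let $\Occ=\{k\in\Z\mid M_k>M_{k+1}\}$ be the set of levels of the nonzero distances $|Z_j-\hat e|$.

\begin{proposition}
\label{PropLevels}
Let $Z_1,\dots,Z_N$ be i.i.d. For all $k_0\in\Z$ and real $m\ge1$,
\[
\E\,\#\{k\in\Occ\mid k\ge k_0,\ M_k\ge m\}\le C\,\Prob(M_{k_0-1}\ge m)\log\log N.
\]
In particular, $\E\,\#\Occ\le C\log\log N$.
\end{proposition}

{\sc Proof.} The sequence $(M_k)$ is nonincreasing, so the set in question is empty unless $M_{k_0-1}\ge m$. Fewer than $m_0$ levels $k\in\Occ$ have $M_k<m_0$, and at most two have $M_{k+2}=0$. Hence we may assume $m\ge m_0$, and it suffices to bound $\sum_{k\ge k_0}\Prob(B_k)$ for
\[
B_k=\{M_k>M_{k+1},\ M_k\ge m,\ M_{k+2}\ge1\}.
\]
We compare $B_k$ with the event that the counts drop sharply near level $k$,
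\[
A_k=\{M_{k-1}\ge m\}\cap\big\{M_{k+4}\le M_{k-1}^{3/4}\ \text{ or }\ M_{k+4}\le M_{k-1}-\alpha N/8\big\}.
\]
As $k$ runs through a residue class modulo $5$, the first kind of drop occurs at most $C\log\log N$ times, because $16\le M_{k-1}\le N$. The second kind occurs at most $8/\alpha$ times. Thus
\[
\sum_{k\ge k_0}\One_{A_k}\le C\,\One_{M_{k_0-1}\ge m}\log\log N,
\]
and it remains to prove $\Prob(B_k)\le C\,\Prob(A_k)$.

Fix $k$ and put $w=w_k$, $r=w_{k+4}$ and $\lambda=w_{k+1}/2$, so that $\lambda\ge12N^2r/\alpha$. For $b\in w\Z$ let $I_b=[b-2w,b+2w]$. Let $m_b$ be the number of data points in $I_b$, let $R_b$ be the diameter of the set of these points, and let $K_b$ count those among them which are within $r$ of $\hat e$. Let $\hat e_b$ be the expectile of the data after all points in $I_b$ have been replaced by $b$. By \eqref{EqUpperMove},
\[
|\hat e-\hat e_b|\le\eta_b:=\frac{2wm_b}{\alpha N}.
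\]
Condition on the set of indices $j$ with $Z_j\in I_b$ and on the values of all other data points. Then the points in $I_b$ are i.i.d., and the event
\[
H_b=\{m_b\ge m,\ |\hat e_b-b|\le w/2+\eta_b\}
\]
is determined. Proposition \ref{PropSpread} (b) therefore gives
\begin{equation}
\label{EqLocal}
\Prob(H_b,\ R_b>\lambda)\le32\,\Prob(H_b,\ K_b\le m_b^{3/4}).
\end{equation}

On $B_k$, the event on the left occurs for a point $b$ with $|b-\hat e|\le w/2$. Indeed, $I_b$ then contains $[\hat e-w,\hat e+w]$, so $H_b$ holds and $R_b>w_{k+1}-w_{k+2}\ge\lambda$.

On $H_b$ one has $|\hat e-b|\le w/2+2\eta_b\le5w/\alpha$. Hence at most $10/\alpha+1$ of the events $H_b$ occur simultaneously, and on $H_b$ all of $I_b$ lies within $w_{k-1}$ of $\hat e$, so $M_{k-1}\ge m_b\ge m$. Suppose in addition that $K_b\le m_b^{3/4}$. If $m_b\le\alpha N/4$, then $|\hat e-b|\le3w/2$, so $[\hat e-r,\hat e+r]\subseteq I_b$ and $M_{k+4}=K_b\le M_{k-1}^{3/4}$. If $m_b>\alpha N/4$, then $M_{k-1}-M_{k+4}\ge m_b-K_b\ge m_b/2\ge\alpha N/8$. Thus the event on the right of \eqref{EqLocal} implies $A_k$. Summation over $b$ yields $\Prob(B_k)\le32(10/\alpha+1)\Prob(A_k)$.

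For the last claim, take $m=1$ and let $k_0\to-\infty$. \pend

{\sc Proof of Theorem \ref{ThmMain} (a).} Put $\delta_i=x_i-\hat e$; this sequence is nonnegative and nonincreasing for $i\ge1$. Call an index $i\ge2$ \emph{active} if $\delta_i>0$. The number of steps exceeds the number of active indices by at most two. We bound the latter by random variables which do not depend on $x_0$.

By Theorem \ref{ThmRate} and Proposition \ref{PropBasic} (b),
\begin{equation}
\label{EqContract}
\delta_{i+1}\le\min\{\rho_1,\ \kappa M(\delta_i)/N\}\,\delta_i, \qquad i\ge1.
\end{equation}
If $i$ is active, there is a data point in $(\hat e,x_{i-1}]$; let $\hat e+a$ be the largest one. Proposition \ref{PropBasic} (b) and $(1-2\alpha)\hat F\le\hat\gamma\le1$ give $a/N^2\le(1-2\alpha)a/N\le\delta_i\le a$. Therefore
\begin{equation}
\label{EqVisited}
\text{for active } i, \text{ the level of } \delta_i \text{ belongs to } \Occ+\{0,1,2\}.
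\end{equation}

Let $F$ be the cdf of $Z_1$ and $\theta=N^{-1/4}$. The set $J=\{t\mid F(t)(1-F(t))>\theta\}$ is bounded. Let $\sigma$ be its Lebesgue measure and
\[
v=\int_JF(t)(1-F(t))\,dt\ge\theta\sigma.
\]
We split the active indices into four ranges according to the size of $\delta_i$.

\emph{Range 1: $\delta_i>2\kappa^2v$.} By \eqref{EqDKW}, the event $\Omega_0=\{\sup|\hat F-F|\le\theta\}$ fails with probability at most $2\exp(-2\sqrt N)$. As $T_N\le N$, its complement contributes at most $1$ to the expected count. On $\Omega_0$ one has $\hat F(1-\hat F)\le F(1-F)\One_J+2\theta$, so Proposition \ref{PropBasic} (c) gives $\delta_i\le\kappa^2(v+2\theta\delta_{i-2})$ for $i\ge3$. In Range 1 this implies
\[
\delta_i\le4\kappa^2\theta\,\delta_{i-2}\le N^{-1/8}\delta_{i-2}.
\]
Hence at most $16$ indices of this range share a level. By \eqref{EqVisited} there are at most $48\,\#\Occ$ of them, and Proposition \ref{PropLevels} bounds the expectation by $C\log\log N$.

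If $v=0$, the proof is complete. Let $v>0$, put $\varepsilon_j=2^{-2^j}$ and $r_j=\varepsilon_jv/\sqrt N$ for $j\ge0$, and let $j_*$ be the first index with $\varepsilon_{j_*}\le N^{-5}$. Then $j_*\le C\log\log N$.

\emph{Range 2: $r_0<\delta_i\le2\kappa^2v$.} If this range contains $n+1$ indices, Theorem \ref{ThmRate} forces $\rho_n>1/(4\kappa^2\sqrt N)$. The function $f$ is convex with $f'(t)=1+\log(t/\log\kappa)$. For $n=\lceil\nu_N\rceil+1$, \eqref{EqRho} and \eqref{EqNu} thus give
\[
\rho_n\le C\exp(-f(n))\le\frac{C}{\nu_N\sqrt N}<\frac1{4\kappa^2\sqrt N}.
\]
So Range 2 contains at most $\nu_N+2$ indices.

For the two remaining ranges we need the estimate
\begin{equation}
\label{EqSmallBall}
\E M(r)/N\le C\big(r\sqrt N/v+\theta\big), \qquad r>0.
\end{equation}
To see it, note that the part of $J$ between $Z_1$ and $Z_2$ has expected measure $2v$. Hence $\E\min\{\sigma,|Z_1-Z_2|\}\ge2v$, and $D(\lambda)\ge(2v/\lambda)^2$ for $\lambda\ge\sigma$ by Jensen's inequality. Proposition \ref{PropSpread} (a) with $m=N$ now gives $\E M(r)/N\le Cr\sqrt N/v$ for $r\ge\sigma/N$. For smaller $r$, use $M(r)\le M(\sigma/N)$ and $\sigma/(v\sqrt N)\le\theta$.

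\emph{Range 3: $r_{j_*}<\delta_i\le r_0$.} Fix $j<j_*$ and consider the indices with $\delta_i\in(r_{j+1},r_j]=(\varepsilon_jr_j,r_j]$. By \eqref{EqContract}, there are never more than $C\log(1/\varepsilon_j)$ of them, and there are at most $40$ if $\kappa M(r_j)/N\le\varepsilon_j^{1/40}$. Since $\theta\le\varepsilon_j^{1/20}$, \eqref{EqSmallBall} and Markov's inequality show that this condition fails with probability at most $C\varepsilon_j^{1/40}$. The expected number of these indices is thus at most $C$. Summing over $j$ gives $C\log\log N$.

\emph{Range 4: $\delta_i\le r_{j_*}$.} Let $k_*$ be the level of $r_{j_*}$. Only levels $k\ge k_*$ occur in this range. By \eqref{EqContract}, a level with $M_k<N^{7/8}$ is shared by at most $16$ indices, because $\kappa N^{-1/8}\le N^{-1/16}$. By \eqref{EqVisited}, such levels account for at most $48\,\#\Occ$ indices, with expectation at most $C\log\log N$.

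Any other level is shared by at most $C\log N$ indices. Since $w_{k_*-3}<N^4r_{j_*}\le vN^{-3/2}$, \eqref{EqSmallBall} yields $\Prob(M_{k_*-3}\ge N^{7/8})\le CN^{-1/8}$. Apply \eqref{EqVisited} and Proposition \ref{PropLevels} with $k_0=k_*-2$ and $m=N^{7/8}$. The expected number of indices at levels $k\ge k_*$ with $M_k\ge N^{7/8}$ is then at most $CN^{-1/8}\log N\log\log N\le C$.

Altogether, Range 2 contributes at most $\nu_N+2$ indices for every sample, and the other ranges contribute at most $C\log\log N$ in expectation. \pend

{\sc Proof of Theorem \ref{ThmMain} (b).} The distribution imitates the extremal examples for Theorem \ref{ThmRate} until the sampling error takes over, and it is uniform on smaller scales. Let $n=\lfloor\nu_N\rfloor-4$, $q=\kappa^{-1/(n+2)}$ and
\[
p_i=\frac{1-\alpha}{1-2\alpha}(1-q)q^{i-1}, \qquad a_i=\big((1-1/n)(1-q)\big)^{i-1}, \qquad a=a_{n+1}.
\]
The numbers $p_1,\dots,p_{n+2}$ sum to $1$ and lie between $1/(Cn)$ and $C/n$. Since $1-q=(1+O(1/n))(\log\kappa)/n$ and $f(\nu_N)\ge f(n)+4f'(n)$, one has
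\begin{equation}
\label{EqLastAtom}
a\ge\frac{\exp(-f(n))}{C}\ge\frac{n^4}{C\sqrt N}\ge\frac{n^3}{\sqrt N}.
\end{equation}
Put mass $p_i$ at $a_i$ for $i\le n$, spread mass $p_{n+1}$ uniformly over $[-a,a]$, and put mass $p_{n+2}$ at the point $-b$ determined by
\[
(1-\alpha)\Big(p_{n+2}b+\frac{p_{n+1}a}4\Big)=\alpha\Big(\sum_{i=1}^np_ia_i+\frac{p_{n+1}a}4\Big).
\]
For large $N$ one has $0<b\le C$, and the equation says that $e=0$. For $i\le n$ one has $\gamma(a_i)=(1-\alpha)q^{i-1}$, so Proposition \ref{PropBasic} (b) gives
\[
\psi(a_i)\ge(1-q)a_i\ge(1+1/n)\,a_{i+1}.
\]

Let $\tau=n/\sqrt N$. By \eqref{EqDKW}, $\sup|\hat F-F|\le\tau$ with probability at least $1-2\exp(-2n^2)\ge1-1/N$. Assume this event. The support is contained in $[-C,1]$ and $g(x)=(1-\alpha)\int_{-\infty}^xF-\alpha\int_x^\infty(1-F)$, so $|\hat g-g|\le C\tau$. Consequently,
\begin{equation}
\label{EqPerturb}
|\hat e|\le C\tau \qquad\text{and}\qquad |\hat\psi-\psi|\le C\tau \text{ on } [0,1].
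\end{equation}
By \eqref{EqLastAtom}, $a/n\ge n\tau$. Hence $|\hat e|\le a/2$ and $\hat\psi(a_i)\ge a_{i+1}$ for $i\le n$. The sample mean is $x_0=\hat\psi(a_1)$, so monotonicity yields $x_{n-1}\ge a$ and $\delta_{n-1}\ge a/2$, where again $\delta_i=x_i-\hat e$.

Put $\beta=(1-2\alpha)p_{n+1}/(16a)$. If $\tau/\beta\le\delta\le a/2$, the interval $(\hat e+\delta/2,\hat e+\delta]$ lies in $[-a,a]$ and has probability at least $p_{n+1}\delta/(4a)\ge4\tau$. Its empirical probability is then at least $p_{n+1}\delta/(8a)$, and Proposition \ref{PropBasic} (b) gives
\[
\beta\big(\hat\psi(\hat e+\delta)-\hat e\big)\ge(\beta\delta)^2.
\]
Let $u_j=n^{-2^{j+1}}$, so that $u_0\le\beta a/2$. By induction and monotonicity, $\beta\delta_{n-1+j}\ge u_j$ as long as $u_j\ge\tau$. The largest such $j$ is $(1+o(1))\log\log N/\log2$. The iteration needs at least $n+j$ steps, and $n+j\ge\nu_N+\log\log N$ for large $N$ since $\log2<1$. \pend

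The leading term in Theorem \ref{ThmMain} is also attained by a single distribution which does not depend on $N$.

\begin{example}
\label{ExFixed}
Let $p_i$, $i\ge1$, be proportional to $1/(i\log^2(i+1))$ with sum $1/2$. Put $a_1=1$ and $a_{i+1}=(1-2\alpha)p_ia_i/2$, so that $\log(1/a_i)\sim i\log i$. Place mass $p_i$ at $a_i$ and mass $1/2$ at the negative point which makes $e=0$. Then $\psi(a_i)\ge2a_{i+1}$ by Proposition \ref{PropBasic} (b). By \eqref{EqDKW} and the Borel--Cantelli lemma, \eqref{EqPerturb} holds with $\tau=(\log N)/\sqrt N$ for all large $N$ almost surely. In that case $\hat\psi(a_i)\ge a_{i+1}>\hat e$ whenever $a_{i+1}>C\tau$. Hence $\liminf T_N/\nu_N\ge1$ almost surely. Fatou's lemma and Theorem \ref{ThmMain} (a) give
\[
\E T_N\sim\frac{\log N}{2\log\log N}.
\]
\end{example}

For regular distributions, such as the normal distribution in the experiment of \cite{HHK}, the term $\nu_N$ can be dropped.

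\begin{corollary}
\label{CorDensity}
Let $Z_1,Z_2,\dots$ be i.i.d.\ and integrable with a density bounded by $L$. Then $\E T_N=O(\log\log N)$, with a constant depending on $\alpha$ and the distribution.
\end{corollary}

{\sc Proof.} Only Range 2 has to be reconsidered, and only on $\Omega_0$. There the empirical probability of $(\hat e,x_i]$ is at most $L\delta_i+2\theta$. By Proposition \ref{PropBasic} (b), the numbers $u_i=3\kappa L\delta_i$ satisfy $u_{i+1}\le\max\{u_i,3\kappa\theta\}\,u_i$. Since $2v\le\E|Z_1-Z_2|$, \eqref{EqContract} shows that $u_i\le1/2$ a bounded number of steps after Range 2 is entered. After $O(\log\log N)$ further steps one has $u_i\le3\kappa\theta$. Three more steps multiply $\delta_i$ by at most $(3\kappa\theta)^3<1/(4\kappa^2\sqrt N)$, so Range 2 has then been left. \pend

\section{Conclusion}

The two-sided iteration has a worst-case error which can be written down exactly for every number of steps and every $\alpha\in(0,1/2)$. For sample expectiles there are three regimes. Specially arranged data require all $N$ steps. Samples from the least favorable distributions require about $\log N/(2\log\log N)$ steps in expectation, and samples from an integrable distribution with a bounded density require $O(\log\log N)$.

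The constants in front of $\log\log N$ in the two parts of Theorem \ref{ThmMain} do not match, and the best one is not determined here. It is also open how much dependence between the observations Proposition \ref{PropLevels} can tolerate, which matters for financial time series.

\begin{thebibliography}{99}

\bibitem{BKMR} Bellini F, Klar B, M\"uller A, Rosazza Gianin E, Generalized quantiles as risk measures, Insurance: Mathematics and Economics 54, 41--48, 2014

\bibitem{CMS} Cominetti R, Mascarenhas WF, Silva PJS, A Newton's method for the continuous quadratic knapsack problem, Mathematical Programming Computation 6, 151--169, 2014

\bibitem{DKNV} Dadush D, Koh ZK, Natura B, V\'egh LA, An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems, Mathematics of Operations Research 48(4), 1934--1958, 2023

\bibitem{DaiChen} Dai Y, Chen C, Sparsity-exploiting distributed projections onto a simplex, INFORMS Journal on Computing 36, 2024

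\bibitem{DSU} Daouia A, Stupfler G, Usseglio-Carleve A, An expectile computation cookbook, Statistics and Computing 34, 2024

\bibitem{Esseen} Esseen CG, On the concentration function of a sum of independent random variables, Z. Wahrscheinlichkeitstheorie verw. Gebiete 9, 290--308, 1968

\bibitem{HHK} Ha TKL, Hamel AH, Kostner D, Computing expectiles via fixed point iterations, arXiv:2509.00408, 2025

\bibitem{Massart} Massart P, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, Annals of Probability 18, 1269--1283, 1990

\bibitem{Minimax} Minimax-optimal root finding for monotone concave functions, preprint, arXiv:2612.46638

\bibitem{NP} Newey WK, Powell JL, Asymmetric least squares estimation and testing, Econometrica 55, 819--847, 1987

\bibitem{Petrov} Petrov VV, \emph{Sums of Independent Random Variables}, Springer, 1975

\bibitem{Radzik} Radzik T, Newton's method for fractional combinatorial optimization, Proc. 33rd IEEE Symposium on Foundations of Computer Science, 659--669, 1992

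\bibitem{Ziegel} Ziegel JF, Coherence and elicitability, Mathematical Finance 26(4), 901--918, 2016

\end{thebibliography}

\end{document}
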